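# SHARP MAXIMUM-NORM ACCURACY THRESHOLDS FOR SPARSE TENSOR EQUATIONS NEAR THEIR MAJORIZATION TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linearized methods for a tensor equation $\mathscr Ax^{m-1}=b$ split $\mathscr A$ into a part given by its majorization matrix $M$ and a remainder. We ask how small $\|M^\top(\mathscr Ax^{m-1}-b)\|_\infty$ can be made in polynomial time when $m\ge3$ is fixed and $M^\top$ times the remainder has absolute row sums at most $\mu\le1/2$. Suppose that a $k$-sparse solution exists in $[0,1]^n$ (put $\kappa=1$) or, for even $m$, in $[-1,1]^n$ (put $\kappa=2$). Then the threshold for $k$-sparse outputs is $\kappa^{1/(m-1)}\mu^{(m-1)/(m-2)}$. An interval algorithm approaches it, up to a factor that tends to one as $M$ becomes orthonormal in the sense of cumulative coherence. Every smaller residual is NP-hard to reach, even for $M=I$. We also find the threshold under a known noise level. For normalized square complementarity problems with $M=I$ and no sparsity constraint, we determine a second, smaller threshold up to a factor $1+O(\mu)$, below which the problem is PPAD-hard.

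**Key words:** *tensor equations, sparse solution, majorization matrix, interval method, hardness of approximation*

**Mathematics Subject Classification:** *15A69, 65H10, 68Q17, 90C33*

## 1 Introduction

Finding a sparse approximate solution of a linear system is NP-hard in general [15]. If the matrix is nearly isometric on sparse vectors, however, a sparse solution can be recovered to any accuracy by linear programming [1] or by thresholding [18].

For tensor equations $\mathscr Ax^{m-1}=b$, global methods usually rely on sign structure, as with M-tensors and Z-tensors [8, 14]. Li, Luo and Chen [13] gave a locally convergent Newton method for sparse least squares solutions. Deng and Huang [5] allowed $\mathscr A$ to have size $l\times n\times\cdots\times n$ and studied
$$\min\{\tfrac12\|\mathscr Ax^{m-1}-b\|_2^2:\ \|x\|_0\le k\}.\tag{1.1}$$
They write $\mathscr Ax^{m-1}=Mx^{[m-1]}+h(x)$, where $M$ is the majorization matrix, freeze $h$, and apply natural thresholding in the variable $x^{[m-1]}$. For consistent systems, their Algorithm NT converges linearly when $M$ is nearly isometric and $h$ has a small Lipschitz constant in that variable at the solution. The latter is a sparse form of a condition of Dai [3].

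Small coefficients in $h$ do not imply this condition. Consider
$$x_1^3=1,\qquad x_2^3+\mu x_1^2x_2=0,\qquad k=2,$$
whose only solution is $(1,0)$. For every $\mu>0$, Algorithm NT with unit step can alternate between the points $(1,\pm\sqrt\mu)$, both of which have residual $2\mu^{3/2}$. Other methods solve this example at once, so one might blame the algorithm. This suggests the following question.

*If only the size $\mu$ of $h$ is known, is there a residual below which no efficient method can go, and what is its value?*

We measure the residual by the maximum norm of
$$F(x):=M^\top(\mathscr Ax^{m-1}-b).\tag{1.2}$$
This vector is the gradient of the linearized subproblem in [5], and its maximum norm is the quantity constrained in the Dantzig selector [2]. Put $d=m-1\ge2$. Let $\mu$ bound the absolute row sums of $M^\top h$, and let $\nu<1/2$ bound the sum of any $k$ absolute entries in a row of $M^\top M-I$. We prove two results.

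**(A) The sparse threshold.** Suppose that a $k$-sparse solution lies in $[0,1]^n$ ($\kappa=1$) or, for even $m$, in $[-1,1]^n$ ($\kappa=2$). Then a $k$-sparse vector with any fixed residual larger than
$$(1-2\nu)^{-d/(d-1)}\,\kappa^{1/d}\mu^{d/(d-1)}$$
can be found in polynomial time. For every $\mu\le1/2$, any fixed residual smaller than $\kappa^{1/d}\mu^{d/(d-1)}$ is NP-hard to reach. This holds for $M=I$, and also for $l\le2n^{2/3}$ with arbitrarily small $\nu$ and restricted isometry constant. Both statements extend, with matching bounds, to noisy data (Theorems 4.1 and 5.1).

**(B) The threshold without sparsity.** Let $l=n=k$ and $M=I$, and scale the data so that a solution exists in the unit cube. For the complementarity problem, which describes the fixed points of the projected iteration in [5], the threshold is
$$(1+O(\mu))\,\tau\,\mu^{d/(d-1)},\qquad \tau:=\frac{2^{d-1}-1}{(2^d-1)^{d/(d-1)}}.\tag{1.3}$$
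The problem is polynomial above it and PPAD-hard below it. For equations of even order without sign constraints we obtain only bounds: the constant lies between $1/4$ and $2\tau$ (Theorems 4.3 and 5.3).

For instance, when $m=3$ the two thresholds are $\mu^2$ and, asymptotically, $\mu^2/9$.

Many problems on general tensors are NP-hard [10], but those results say nothing about tensors close to the identity, and we know of no earlier accuracy threshold for tensor equations. The exponent is familiar from Hölder maps: a map with constant $c$ and exponent $p$ stops contracting at the scale $c^{1/(1-p)}$, as in Kirk [12]. Here $p=1/d$. Accuracy limits for Lipschitz maps accessed through an oracle are studied in [7].

The closest work in method is that of Deligkas, Fearnley, Hollender and Melissourgos [4], who found tight thresholds for two-action polymatrix games and threshold games; see also [11] for generalized circuits. We use their Pure-Circuit problem, and we borrow their pattern of first propagating forced values and then centering what remains. The interval extension that we use is classical [16].

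Section 2 collects definitions and an inequality for monomials. Section 3 presents two algorithms, which are analyzed in Section 4. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

The order $m=d+1\ge3$ and the parameters $\mu>0$, $\nu\in[0,1/2)$, $\rho\ge0$, $\eta>0$ are fixed. These parameters and all input data are rational. We write $x^{[d]}=(x_1^d,\dots,x_n^d)^\top$ and treat two settings together:

- the *nonnegative setting*, where $\kappa=1$, $\Omega=[0,1]$ and $m$ is arbitrary;
- the *signed setting*, where $\kappa=2$, $\Omega=[-1,1]$ and $m$ is even.

In [5] the first is used for odd $m$ and the second for even $m$. In both, $s\mapsto s^d$ is strictly increasing and $d$-Lipschitz on $\Omega$.

The majorization matrix of $\mathscr A$ has entries $M_{ij}=a_{ij\cdots j}$. Put $E=M^\top M-I$ and $c=M^\top b$. Then
$$F(x)=x^{[d]}+Ex^{[d]}-t(x),\qquad t_i(x):=c_i-\sum_Jg_{iJ}\,x_{j_1}\cdots x_{j_d},\tag{2.1}$$
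where $g_{iJ}=\sum_sM_{si}a_{sJ}$ and $J=(j_1,\dots,j_d)$ runs over the tuples whose entries are not all equal.

**Definition 2.1.** The data have *type $(\mu,\nu)$* if $\sum_J|g_{iJ}|\le\mu$ and $\sum_{j\in S}|E_{ij}|\le\nu$ for all $i$ and all $S$ with $|S|\le k$. They are *normalized* if $M=I$ and $|c_i|+\sum_J|g_{iJ}|\le1$ for all $i$.

The second inequality in the definition of type is a cumulative coherence condition [17]. It holds with $\nu=k\chi$ if $M$ has unit columns whose mutual inner products have modulus at most $\chi$.

**Definition 2.2.** In the signed setting, $x\in\mathbb R^n$ is an *$\eta$-solution* if $\|F(x)\|_\infty\le\eta$. In the nonnegative setting, $x$ is an *$\eta$-solution* if $x\ge0$, $F_i(x)\ge-\eta$ for all $i$, and $F_i(x)\le\eta$ whenever $x_i>0$.

The second notion is approximate complementarity. For normalized data, Brouwer's theorem gives a $0$-solution in $\Omega^n$.

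Let $r=r(\mu,\rho)$ be the unique positive root of
$$r^d=\mu r+2\rho/\kappa,\qquad\text{and put}\qquad\Gamma(\mu,\rho):=\rho+\kappa^{1/d}\mu r.\tag{2.2}$$
For $s\ge0$, the inequality $s^d\le\mu s+2\rho/\kappa$ is equivalent to $s\le r$. The function $\Gamma$ is continuous, and
$$\Gamma(\mu,0)=\kappa^{1/d}\mu^{d/(d-1)},\qquad \kappa r^d\le2\Gamma(\mu,\rho).$$

The next lemma takes the place of the Lipschitz hypothesis of [5].

**Lemma 2.3.** *Let $u,v\in\Omega^d$ satisfy $|u_j^d-v_j^d|\le w$ for all $j$, and put $\delta=|\prod_ju_j-\prod_jv_j|$.*

1. *If $u_jv_j\ge0$ for all $j$, then $\delta\le w^{1/d}$.*
2. *In general, $\delta\le\kappa(w/\kappa)^{1/d}$.*
3. *If $|u_j-v_j|\le\Delta$ for all $j$, then $\delta\le\Delta+\kappa d^{d-1}w$.*

*Proof.* (1) We may assume that $u,v\ge0$ and $w\le1$. Put $p_j=\min(u_j,v_j)^d$ and $q_j=\max(u_j,v_j)^d$, and relabel so that $p_1$ is the smallest $p_j$. Both products lie between $P=(\prod p_j)^{1/d}$ and $Q=(\prod q_j)^{1/d}$, and $P\ge p_1$. Moreover,
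$$Q^d-P^d=(q_1-p_1)\prod_{j\ge2}q_j+p_1\Big(\prod_{j\ge2}q_j-\prod_{j\ge2}p_j\Big)\le w+(d-1)Pw.$$
Hence $Q^d\le P^d+dPw^{(d-1)/d}+w\le(P+w^{1/d})^d$.

(2) Only $\kappa=2$ needs proof. If the two products do not have opposite signs, apply (1) to $|u|$ and $|v|$. Otherwise $u_jv_j<0$ for some $j$. Since $d$ is odd,
$$\delta\le|u_j|+|v_j|\le2\big((|u_j|^d+|v_j|^d)/2\big)^{1/d}\le2(w/2)^{1/d}.$$

(3) Put $R_j=\max(|u_j|,|v_j|)$ and relabel so that $R_1\le\dots\le R_d$. Telescoping gives
$$\delta\le\sum_j|u_j-v_j|\prod_{i\ne j}R_i\le R_2\sum_j|u_j-v_j|.$$
If $R_2\le1/d$, then $\delta\le\Delta$. Otherwise use $|u_j-v_j|R_j^{d-1}\le\kappa|u_j^d-v_j^d|$ for $j\ge2$. This gives $\delta\le\Delta+(d-1)\kappa wR_2^{2-d}\le\Delta+\kappa d^{d-1}w$. □

Taking all factors but one equal to $1$ in (2) gives
$$v^d-u^d\ge\kappa\big((v-u)/\kappa\big)^d\qquad\text{for }u\le v\text{ in }\Omega.\tag{2.3}$$

A *box* is a set $X=\prod_iX_i\subseteq\Omega^n$ with $X_i=[\underline x_i,\bar x_i]$. Its *width* is $w(X)=\max_i(\bar x_i^d-\underline x_i^d)$. Let $T_i(X)=[L_i(X),U_i(X)]$ be the set of values of the expression $t_i$ in (2.1) when each occurrence of each $x_j$ varies independently in $X_j$. This interval is computable exactly in polynomial time. It is monotone under inclusion of boxes, and $T_i(\{x\})=\{t_i(x)\}$. Applying Lemma 2.3 to each monomial gives the following.

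**Corollary 2.4.** *Let the data have type $(\mu,\nu)$, and let $w=w(X)=\kappa s^d$.*

1. *If $\hat x$ is the point of $X$ nearest to the origin, then $|\xi-t_i(\hat x)|\le\mu w^{1/d}$ for all $\xi\in T_i(X)$.*
2. *We have $\bar x_i-\underline x_i\le\kappa s$ and $U_i(X)-L_i(X)\le\kappa\mu s$.*
3. *Let $X'\subseteq X$ be a box with $\|x-x'\|_\infty\le\Delta$ for all $x\in X$ and $x'\in X'$. Then $|\xi-\xi'|\le\mu(\Delta+\kappa d^{d-1}w)$ for all $\xi\in T_i(X)$ and $\xi'\in T_i(X')$.*

The lower bounds rest on two known results.

**Lemma 2.5** ([19]). *For every $\varepsilon>0$, it is NP-hard to approximate the maximum independent set of a graph with $n_0$ vertices within a factor $n_0^{1-\varepsilon}$.*

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node subject to the following rules.

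- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Lemma 2.6** ([4, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

## 3 Algorithm Design

Both algorithms work with boxes whose endpoints are multiples of $1/N$, for a positive integer $N$. Suppose that *targets* $A_i,B_i$ have been computed from the current box. A *peeling step* selects an index with $\underline x_i<\bar x_i$ and does one of the following:

- it raises $\underline x_i$ by $1/N$, provided that $(\underline x_i+1/N)^d\le A_i$;
- it lowers $\bar x_i$ by $1/N$, provided that $(\bar x_i-1/N)^d\ge B_i$.

To *peel* a box is to repeat such steps, recomputing the targets each time, until none is possible. This takes at most $2nN$ steps, and afterwards
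$$\underline x_i^d>A_i-d/N,\qquad \bar x_i^d<B_i+d/N\qquad\text{whenever }\underline x_i<\bar x_i.\tag{3.1}$$

The first algorithm keeps every sparse solution inside the box. The point of the box nearest to the origin is then automatically sparse.

**Algorithm 3.1.**

**Step 1:** Set $X=\Omega^n$.

**Step 2:** Peel $X$ with the targets
$$A_i=L_i(X)-(E\hat x^{[d]})_i-\rho-\nu w(X),\qquad B_i=U_i(X)-(E\hat x^{[d]})_i+\rho+\nu w(X),$$
where $\hat x$ is the point of the current box nearest to the origin.

**Step 3:** Return $\hat x$.

The second algorithm is for normalized data. It uses the tolerance $\eta$ to discard points, possibly including all exact solutions. By Corollary 2.4(2), its progress on a box of width $\kappa s^d$ is governed by the strictly concave function
$$\psi(s):=\mu s-s^d\qquad(s\ge0).$$
Peeling can stall where $\kappa\psi(s)$ exceeds $2\eta$. This happens on an interval of values of $s$. If the endpoints of that interval differ by a factor less than two, one further operation carries the box across it. The critical case is
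$$a:=\Big(\frac{\mu}{2^d-1}\Big)^{1/(d-1)},\qquad\psi(a)=\psi(2a)=(2^d-2)a^d=2\tau\mu^{d/(d-1)}.\tag{3.2}$$
Let $\Delta$ be the least multiple of $1/N$ with $\Delta\ge\kappa a$.

**Algorithm 3.2.**

**Step 1:** Peel $\Omega^n$ with the targets $A_i=L_i+\eta$ and $B_i=U_i-\eta$, obtaining $X$.

**Step 2:** Set $X_i'=X_i\cap[\bar x_i-\Delta,\ \underline x_i+\Delta]$ for all $i$.

**Step 3:** Peel $X'$ by the rule of Step 1, obtaining $X''$. Return a point of $X''$.

## 4 Convergence Analysis

We begin with the sparse problem. The number $\rho$ is a known bound on the noise.

**Theorem 4.1.** *Let the data have type $(\mu,\nu)$ with $\nu<1/2$. Suppose that some $k$-sparse $x^*\in\Omega^n$ satisfies $\|F(x^*)\|_\infty\le\rho$. Put*
$$\eta_N:=(1-2\nu)^{-d/(d-1)}\,\Gamma(\mu,\rho+d/N).$$
*After at most $2nN$ peeling steps, Algorithm 3.1 returns $\hat x\in\Omega^n$ with*
$$\operatorname{supp}(\hat x)\subseteq\operatorname{supp}(x^*),\qquad\|F(\hat x)\|_\infty\le\eta_N,\qquad\|\hat x^{[d]}-(x^*)^{[d]}\|_\infty\le2\eta_N.$$
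*In particular, every fixed residual $\eta>(1-2\nu)^{-d/(d-1)}\Gamma(\mu,\rho)$ is reached in polynomial time.*

*Proof.* Write $y^*=(x^*)^{[d]}$, $\hat y=\hat x^{[d]}$ and $w=w(X)$. We first show that $x^*$ stays in $X$. Suppose that it lies in the current box. If $x_i^*=0$, then $0\in X_i$ and so $\hat x_i=0$. Hence $\hat y-y^*$ is $k$-sparse with entries of modulus at most $w$, and $\|E(\hat y-y^*)\|_\infty\le\nu w$. By (2.1),
$$y_i^*=t_i(x^*)-(Ey^*)_i+F_i(x^*)\in[A_i,B_i].$$
Thus no peeling step removes $x^*$. This also proves the support inclusion.

Now let $X$ be the final box. For every $i$,
$$[\underline x_i^d,\bar x_i^d]\subseteq[A_i-d/N,\ B_i+d/N].\tag{4.1}$$
This is (3.1) if $\underline x_i<\bar x_i$, and it follows from $X_i=\{x_i^*\}$ otherwise. Put $\rho'=\rho+d/N$ and $w=\kappa s^d$. By (4.1) and Corollary 2.4(2),
$$(1-2\nu)s^d\le\mu s+2\rho'/\kappa.$$
Let $\omega=(1-2\nu)^{-1/(d-1)}\ge1$. Dividing by $\omega$ gives $(s/\omega)^d\le\mu(s/\omega)+2\rho'/\kappa$, so $s\le\omega\,r(\mu,\rho')$. With $\Gamma'=\Gamma(\mu,\rho')$, we obtain
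$$w\le2\omega^d\Gamma'=2\eta_N,\qquad\rho'+\mu w^{1/d}\le\omega\Gamma'.$$
The first inequality is the asserted error bound.

By (4.1), there is $\xi\in T_i(X)$ with $|\hat y_i+(E\hat y)_i-\xi|\le\rho'+\nu w$. Corollary 2.4(1) then gives
$$|F_i(\hat x)|\le\rho'+\mu w^{1/d}+\nu w\le(\omega+2\nu\omega^d)\Gamma'=\omega^d\Gamma'=\eta_N,$$
where we used $\omega=(1-2\nu)\omega^d$. The last assertion follows by taking a large constant $N$. □

We turn to Algorithm 3.2. Call a box $X$ *stable* if the following hold for every $i$:

- $\bar x_i^d\ge U_i(X)-\eta$;
- $\underline x_i^d\le L_i(X)+\eta$, or else $\kappa=1$ and $\underline x_i=0$.

A stable box consisting of one point is an $\eta$-solution. For normalized data, $T_i(\Omega^n)\subseteq[-1,1]$, so $\Omega^n$ is stable. The peeling steps of Algorithm 3.2 preserve stability, because shrinking a box can only raise $L_i$ and lower $U_i$.

Put $\Delta'=\Delta+\kappa^2d^{d-1}(2a)^d$. We shall choose $N$ so that
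$$\mu\Delta'-2\eta+2d/N\le\kappa a^d.\tag{4.2}$$

**Lemma 4.2.** *Assume (4.2). If a box $X$ has been peeled as in Algorithm 3.2 and is not a single point, then $\kappa a^d<w(X)<\kappa(2a)^d$.*

*Proof.* Apply (3.1) to a coordinate of maximal width. This gives
$$w(X)<\max_i\big(U_i(X)-L_i(X)\big)-2\eta+2d/N.\tag{4.3}$$
Write $w(X)=\kappa s^d$. By Corollary 2.4(2), (4.2) and $\Delta'\ge\kappa a$,
$$\kappa\psi(s)>2\eta-2d/N\ge\mu\Delta'-\kappa a^d\ge\kappa\psi(a).$$
Since $\psi$ is concave and $\psi(a)=\psi(2a)$, we have $a<s<2a$. □

**Theorem 4.3.** *Let the data be normalized and of type $(\mu,0)$, and let*
$$\eta>(1+3d^{d-1}\mu)\,\kappa\tau\,\mu^{d/(d-1)}.$$
*For a constant $N$ depending only on $m$, $\mu$ and $\eta$, Algorithm 3.2 returns an $\eta$-solution after at most $2nN$ peeling steps.*

*Proof.* As $N\to\infty$, the number $\mu\Delta'-\kappa a^d$ tends to
$$\kappa\psi(a)\Big(1+\frac{\kappa2^d}{2^d-2}\,d^{d-1}\mu\Big).$$
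The fraction is at most $3$, because $d\ge3$ when $\kappa=2$. By (3.2), the limit is less than $2\eta$. So (4.2) holds for large $N$.

By Lemma 4.2 and Corollary 2.4(2), every $X_i$ has length less than $2\kappa a\le2\Delta$. Thus $X_i'$ is nonempty. It equals $X_i$ if that length is at most $\Delta$, and it equals $[\bar x_i-\Delta,\underline x_i+\Delta]$ otherwise. Every point of $X_i'$ lies within $\Delta$ of every point of $X_i$. Corollary 2.4(3) therefore gives
$$|\xi-\xi'|\le\mu\Delta'\qquad\text{for all }\xi\in T_i(X),\ \xi'\in T_i(X').\tag{4.4}$$

We claim that $X'$ is stable. If $X_i'=X_i$, the conditions at $i$ follow by monotonicity. Otherwise $\underline x_i<\bar x_i$. Using (4.4), (3.1), (4.2) and (2.3) in turn,
$$U_i(X')-\eta\le L_i(X)+\mu\Delta'-\eta<\underline x_i^d+d/N+\mu\Delta'-2\eta\le\underline x_i^d+\kappa a^d\le(\underline x_i+\Delta)^d.$$
In the same way,
$$L_i(X')+\eta\ge U_i(X)-\mu\Delta'+\eta>\bar x_i^d-d/N-\mu\Delta'+2\eta\ge\bar x_i^d-\kappa a^d\ge(\bar x_i-\Delta)^d.$$
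This proves the claim, and so $X''$ is stable as well.

By (4.4), every $T_i(X'')$ has length at most $\mu\Delta'$. If $X''$ were not a single point, then (4.3) and (4.2) would give $w(X'')<\kappa a^d$, contrary to Lemma 4.2. Hence $X''$ is a single point, and that point is an $\eta$-solution. The boxes are nested, so there are at most $2nN$ peeling steps in total. □

## 5 Lower Bounds

Both reductions use a variable $x_0$ with the equation $x_0^d=1$. The mixed monomial $x_0^{d-1}x_j$ then acts as a linear term in $x_j$, and it does not contribute to the majorization matrix.

**Theorem 5.1.** *In either setting, let $\mu+\rho\le1/2$ and $\eta<\Gamma(\mu,\rho)$. Consider normalized data of type $(\mu,0)$ for which some $k$-sparse $x^*\in\Omega^n$ satisfies $\|F(x^*)\|_\infty\le\rho$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $k$-sparse $\eta$-solution, or a $k$-sparse $x\in\mathbb R^n$ with $\|F(x)\|_\infty\le\eta$.*

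*Proof.* Let $r=r(\mu,\rho)$. Since $\kappa\mu+2\rho\le1$, we have $\kappa r^d\le1$ and $\Gamma(\mu,\rho)\le1/2$. Choose positive rationals $\alpha,\beta$ and an integer $q\ge2$ with
$$\alpha<r,\qquad2\rho<\beta^d\le\kappa\alpha^d,\qquad\rho+\mu\,\frac{q\beta-3}{q+1}>\eta.\tag{5.1}$$
This is possible by taking $\alpha$ near $r$, $\beta$ near $\kappa^{1/d}r$ and $q$ large. Put
$$\gamma_1=\frac{\alpha^d-2\rho/\kappa}{\alpha},\qquad\gamma_2=\frac{\beta^d-2\rho}{\kappa\alpha}.$$
Then $0<\gamma_2\le\gamma_1\le\mu$.

*Construction.* Each variable has one row. The row of $x_0$ is $F_0=x_0^d-1$. A *switch* consists of a driver $x_v$ and some outputs $x_p$, with rows
$$F_v=x_v^d-\gamma_1x_0^{d-1}x_v-(2-\kappa)\rho,\qquad F_p=x_p^d-\gamma_2\big(x_0^{d-1}x_v+(\kappa-1)\alpha\big)-\rho.$$
The switch is *on* if $x_v=\alpha$ and all its outputs equal $\beta$. It is *off* if $x_v=(1-\kappa)\alpha$ and all its outputs are zero. When $x_0=1$, its rows all equal $\rho$ in the first case and $-\rho$ in the second.

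Let $G$ be a graph with $n_0$ vertices and $C$ cliques of size $q$, and let $1\le K\le n_0$. Put
$$D=n_0+2C+2,\qquad k=D(n_0-K+1)-1.$$
Give each vertex a switch with $D$ outputs. Give each $q$-clique $Q$ a switch with one output $x_Q$. For each $Q$ and each choice of one output $x_{p_j}$ for every $j\in Q$, add $k+1$ *test variables* $x_e$, each with the row
$$F_e=x_e^d+\frac{\mu}{q+1}\,x_0^{d-1}\Big(x_Q+\sum_{j\in Q}x_{p_j}\Big)-\frac{q\mu\beta}{q+1}-\rho.$$
Since $q$ is constant, the instance has polynomial size. It has $M=I$ and type $(\mu,0)$. It is normalized, because $|c_i|\le\mu+\rho$ for $i\ne0$.

*An independent set gives a sparse solution.* Suppose that $G$ has an independent set $V$ of size $K$. Set $x_0=1$ and set all test variables to zero. Turn off the switches of the vertices in $V$ and turn on the other vertex switches. Turn on the switch of $Q$ exactly when $Q$ meets $V$.

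A clique meets $V$ at most once. So exactly $q$ of the $q+1$ outputs in each test row equal $\beta$, and $F_e=-\rho$. The resulting vector $x^*\in\Omega^n$ has $\|F(x^*)\|_\infty\le\rho$. It has at most $D(n_0-K)+1+n_0+2C=k$ nonzero entries.

*A sparse approximate solution gives a clique-free set.* Let $x$ be a $k$-sparse output of either kind in the statement. Then $F_i(x)\ge-\eta$ for all $i$, and $|F_i(x)|\le\eta$ whenever $x_i\ne0$. A coordinate of largest modulus gives $\|x\|_\infty^d\le1+\eta+\mu\|x\|_\infty^d$. Hence $\|x\|_\infty^d\le3$.

Let $Z$ be the set of vertices having at least one zero output. Each vertex outside $Z$ accounts for $D$ nonzero entries, so $|Z|\ge K$. Suppose that $Z$ contains a $q$-clique $Q$, and choose a zero output for every $j\in Q$. One of the corresponding $k+1$ test variables is zero. By (5.1), its row satisfies
$$F_e(x)\le\frac{3\mu}{q+1}-\frac{q\mu\beta}{q+1}-\rho<-\eta,$$
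which is impossible. Thus $Z$ contains no $q$-clique.

*Extracting an independent set.* We use the Erdős–Szekeres argument [9]. If a graph has at least $s^{q-1}$ vertices and no $q$-clique, an independent set of size $s$ can be found in polynomial time. For $q=2$ this is trivial. For $q>2$, recurse into the neighborhood of a vertex of degree at least $s^{q-2}$, if there is one. Otherwise select vertices greedily, deleting at most $s^{q-2}$ vertices at each step.

Now run the supposed algorithm for every $K$, stopping it at its time bound and checking its output. When $K$ is the independence number of $G$, we obtain an independent set of size at least $\frac12K^{1/(q-1)}$. The approximation ratio is at most $2n_0^{1-1/(q-1)}$, which is below $n_0^{1-1/q}$ for large $n_0$. By Lemma 2.5, $\mathrm P=\mathrm{NP}$. □

**Remark 5.2.** (i) For $\nu=0$ and $\mu+\rho\le1/2$, Theorems 4.1 and 5.1 show that the threshold is exactly $\Gamma(\mu,\rho)$.

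(ii) Hardness persists for underdetermined systems of type $(\mu,\nu)$, for any $\nu>0$. Let $R$ be the least power of $4$ with $R\ge\max(n,6k/\nu)$. DeVore's matrix $\Phi$ [6] has as columns the normalized indicator vectors of the graphs of the polynomials of degree at most two over $\mathbb F_R$. It is rational, of size $R^2\times R^3$, and distinct columns have inner product at most $2/R$. Append new variables $\tilde x$ and the equations $\Phi\tilde x^{[d]}=0$. The old rows of $F$ do not change. The enlarged system has $M=I\oplus\Phi$, satisfies $l\le2n^{2/3}$, and has restricted isometry constant $\delta_{3k}\le\nu$ by Gershgorin's theorem.

(iii) Take $\rho=0$. The instances in the proof have optimal value zero in (1.1), and $\|\cdot\|_2\ge\|\cdot\|_\infty$. So it is also NP-hard to bring the Euclidean residual down to any fixed $\eta<\kappa^{1/d}\mu^{d/(d-1)}$.

We now drop the sparsity constraint. Put $\sigma=\tau$ in the nonnegative setting and $\sigma=1/4$ in the signed setting. Taking $\mu=1$ in (3.2) shows that $2\tau<(2^d-1)^{-1/(d-1)}<1/2$, so $\sigma\le1/4$ in both settings.

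**Theorem 5.3.** *Let $\mu<1/2$ and $\eta<(1-2\mu)\,\sigma\mu^{d/(d-1)}$. Then it is PPAD-hard to find an $\eta$-solution for normalized data of type $(\mu,0)$.*

*Proof.* Choose positive rationals $\theta<\sigma$ and $\varepsilon$ with $\varepsilon^{d-1}\le\mu$ and $\eta\le(1-2\mu)\theta\varepsilon^d$.

*Reduction to a scaled system.* Consider a system
$$H(z)=z^{[d]}-Wz-f,$$
where $W$ has absolute row sums at most one and $\|f\|_\infty\le1$. Define $\theta$-solutions of $H$ as in Definition 2.2. Associate with $H$ the tensor system
$$F_0=x_0^d-1,\qquad F_i=x_i^d-\varepsilon^{d-1}x_0^{d-1}(Wx)_i-\varepsilon^df_i.$$
It is normalized and has type $(\mu,0)$.

Let $(x_0,x)$ be an $\eta$-solution, and put $z=x/\varepsilon$. Then $x_0>0$ and $|x_0^{d-1}-1|\le|x_0^d-1|\le\eta\le1/4$. Also,
$$\varepsilon^{-d}F_i=z_i^d-x_0^{d-1}(Wz)_i-f_i.$$
A coordinate of largest modulus gives $\|z\|_\infty^d\le\frac54\|z\|_\infty+\frac54$, so $\|z\|_\infty\le2$. Hence $|\varepsilon^{-d}F_i-H_i(z)|\le2\eta$. Since
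$$\eta\varepsilon^{-d}+2\eta\le(1-2\mu)(1+2\mu)\theta\le\theta,$$
the vector $z$ is a $\theta$-solution of $H$.

It remains to encode Pure-Circuit in the $\theta$-solutions of $H$ with $\|z\|_\infty\le2$. Each node $u$ will be represented by the last variable $z_u$ of its own *chain*. A chain with input $v$, an affine function of the node variables, consists of variables $z_1,\dots,z_P$ with rows
$$z_j^d-z_{j-1}+(2-\kappa)\theta\qquad(1\le j\le P),\qquad\text{where }z_0:=v.$$

*The nonnegative setting.* By (3.2) with $\mu=1$, we have $s-s^d\ge2\tau>2\theta$ on $[a_1,2a_1]$, where $a_1=(2^d-1)^{-1/(d-1)}$. Hence there are rationals $\alpha\in(0,1/2)$ and $\gamma>0$ with
$$s-s^d\ge2\theta+\gamma\qquad\text{on }[\alpha,2\alpha].$$
Take $P=\lceil1/\gamma\rceil$. In a $\theta$-solution, $z_j^d\ge z_{j-1}-2\theta$, and $z_j>0$ implies $z_j^d\le z_{j-1}$. Thus $z_{j-1}\le0$ forces $z_j=0$, while $z_{j-1}\ge s\in[\alpha,2\alpha]$ forces $z_j^d\ge s^d+\gamma$. By induction,
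$$v\le0\ \Rightarrow\ z_P=0,\qquad v\ge\alpha\ \Rightarrow\ z_P\ge2\alpha.$$
Read $z_u=0$ as $0$, read $z_u\ge2\alpha$ as $1$, and read anything else as $\bot$.

For a NOR gate with inputs $u,u'$, use the chain input $\alpha-(z_u+z_{u'})/2$. It equals $\alpha$ if both nodes are $0$. It is nonpositive if one of them is $1$, because $z\ge0$.

For a PURIFY gate with input $u$, use the chain inputs $z_u$ and $z_u-\alpha$. Both are nonpositive if $u$ is $0$, and both are at least $\alpha$ if $u$ is $1$. In every case, the first is at least $\alpha$ or the second is nonpositive.

*The signed setting.* Here $d\ge3$ is odd and $|z_j^d-z_{j-1}|\le1/4$. On $[0.3,0.8]$ we have $s-s^d\ge s-s^3\ge0.27$. With $P=50$, the same induction gives
$$v\ge0.3\ \Rightarrow\ z_P\ge0.8,\qquad v\le-0.3\ \Rightarrow\ z_P\le-0.8.$$
Moreover, $|z_{P-2}|\le2$ implies $|z_{P-1}|\le1.32$, and then $|z_P|\le1.2$. Read $z_u\le-0.8$ as $0$, read $z_u\ge0.8$ as $1$, and read anything else as $\bot$.

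For NOR, use the chain input $-0.5-(z_u+z_{u'})/2$. It is at least $0.3$ if both nodes are $0$. It is at most $-0.5-(0.8-1.2)/2=-0.3$ if one of them is $1$.

For PURIFY, use the chain inputs $z_u+0.3$ and $z_u-0.3$. Both chains reproduce a value in $\{0,1\}$. The first outputs $1$ if $z_u\ge0$, and the second outputs $0$ if $z_u\le0$.

In both settings the rows meet the bounds on $W$ and $f$, and all gates are satisfied. Lemma 2.6 completes the proof. □

**Remark 5.4.** In the nonnegative setting, Theorems 4.3 and 5.3 give (1.3). The factor two in $\psi(a)=\psi(2a)$ enters both proofs. Step 2 of Algorithm 3.2 halves the remaining uncertainty, and each gate loses half of the gap between the two truth values.

The table lists the coefficients of $\mu^{d/(d-1)}$ for consistent systems with $M=I$. The middle column is exact for all $\mu\le1/2$, and the last column holds as $\mu\to0$.

| Setting | $k$-sparse $\eta$-solution | Any $\eta$-solution (normalized data) |
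|---|---|---|
| $m=3$, nonnegative | $1$ | $1/9$ |
| $m=4$, nonnegative | $1$ | $3/7^{3/2}\approx0.162$ |
| $m=5$, nonnegative | $1$ | $7/15^{4/3}\approx0.189$ |
| $m=4$, signed | $2^{1/3}\approx1.260$ | between $0.25$ and $6/7^{3/2}\approx0.324$ |

## 6 Concluding Remarks

Splitting a tensor along its majorization matrix leaves a remainder of size $\mu$. We have shown that this remainder imposes a worst-case residual of order $\mu^{(m-1)/(m-2)}$ on every polynomial-time method, under the usual complexity assumptions. In the maximum norm we found the exact constant for sparse solutions, with or without noise. We also found the asymptotic constant for the square complementarity problem. In particular, a small remainder and an ideal majorization matrix are not enough for efficient convergence to a solution, so some further hypothesis, such as the one in [5], is necessary.

Three questions remain open. The first is the constant for signed equations without sparsity, which we have only placed in $[1/4,2\tau]$. The gap arises because a variable can overshoot its truth value and weaken a NOR gate, which cannot happen at the boundary $x_i=0$. The second is whether Theorem 4.1 has an analogue under the restricted isometry property alone. The third is the sharp constant for the Euclidean objective in (1.1).
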